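# Minimax estimation of time-varying network connections with unknown smoothness and change points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the edge probabilities of an $n$-node network observed at $m$ times. The network has sparsity $\rho$, and its graphon is $\beta$-Hölder in time and piecewise Lipschitz in the latent variables. Lee, Li and Rothman (2026) bounded the largest row-wise error of a multi-stage smoother in this model. We determine the minimax rate of that error up to constants, uniformly over time and at every sparsity level. In the main regime the rate is $\rho^2(nm\rho)^{-2\beta/(3\beta+1)}$, whereas the earlier exponent of $nm$ was $\beta/(2\beta+1)$. We also allow the graphon to jump at unknown times, a case they left open, and find the minimax error as a function of the distance to the nearest jump. One polynomial-time estimator attains all these rates without knowing the smoothness or the jumps.

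## 1 Introduction

Many relational systems, from brain connectivity to legislative collaboration, are recorded as a sequence of networks. Their connection patterns tend to drift gradually, with occasional sudden reorganizations. Since the individual nodes are often of interest, an estimate should be accurate for every node at every time.

We observe undirected adjacency matrices $A^{(t_1)},\dots,A^{(t_m)}$ on the same $n$ nodes and wish to recover the edge probability matrices $P^{(t)}$. The loss is $n^{-1}\|\hat P^{(t)}-P^{(t)}\|_{2,\infty}^2$, the mean squared error of the worst row.

Parametric approaches include dynamic block models (Matias and Miele, 2017) and dynamic latent space models (Sewell and Chen, 2015). Graphons avoid their structural restrictions. For one network, Gao et al. (2015) found the minimax Frobenius rate, and Chatterjee (2015) and Xu (2018) analyzed spectral estimators in that loss. Zhang et al. (2017) obtained the row-wise rate $(\log n/n)^{1/2}$ by neighborhood smoothing, with a nearly matching lower bound in a setting where the Lipschitz pieces may shrink with $n$. Here the pieces have length bounded below.

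For several networks, Pensky (2019) developed minimax theory for an averaged loss, using a combinatorial estimator. Zhao et al. (2019) and Wang et al. (2021) studied change points between which the probabilities are constant. Recent work treats multilayer neighborhood smoothing (He et al., 2026), its iterative refinement under a separation condition (Guo et al., 2026), and block approximations with integrated error bounds (Song and Olhede, 2026; Dufour and Olhede, 2026).

The closest work is Lee, Li and Rothman (2026), henceforth LLR, who smooth first over time and then over nodes. Their main theorem bounds the row-wise loss by $C\rho^2R_1$ when $n\rho^2\gtrsim m^{\beta/(\beta+1)}\log nm$, and by $C\rho^2R_2$ otherwise, where
$$
R_1=\Big(\frac{\log nm}{nm\rho^2}\Big)^{\frac{\beta}{2\beta+1}},\qquad R_2=\Big(\frac{\log nm}{m\rho}\Big)^{\frac{2\beta}{2\beta+1}}. \tag{1}
$$
It assumes $R_1\le1$ and uses bandwidths that depend on $\beta$. They give no lower bound, and they propose smooth evolution with change points as a problem for future work.

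We replace (1) by the minimax rate, including its exact logarithmic factors, and solve the problem with change points. The table shows the case $\beta=1$, $\rho\asymp1$, with failure probability $1/(nm)$. In the last column the change points are a constant distance apart, and the snapshots adjacent to them are included in the loss.

| $m$ | Bound of LLR | Minimax rate | Minimax rate with change points |
|---|---|---|---|
| $n^{1/2}$ | $n^{-1/2}\log^{1/3}n$ | $n^{-3/4}$ | $n^{-3/4}$ |
| $n$ | $n^{-2/3}\log^{1/3}n$ | $n^{-1}$ | $n^{-1}$ |
| $n^2$ | $n^{-4/3}\log^{2/3}n$ | $n^{-3/2}$ | $n^{-4/3}\log^{2/3}n$ |
| $n^4$ | $n^{-8/3}\log^{2/3}n$ | $n^{-8/3}$ | $n^{-4/3}\log^{2/3}n$ |

Section 2 describes the model and the estimator, Section 3 states the upper and lower bounds, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

For a matrix $X$, we write $\|X\|$, $\|X\|_F$, $\|X\|_{\max}$ and $\|X\|_{2,\infty}$ for its operator norm, Frobenius norm, largest absolute entry and largest Euclidean row norm. The entrywise inner product is $\langle\cdot,\cdot\rangle$.

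### 2.1 Sparse time-varying graphon model

**Definition 1.** Let $\rho\in(0,1]$. Let $f:[0,1]^3\to[0,1]$ be measurable and symmetric in its first two arguments, with $\max f=1$. Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $[0,1]$, and set
$$P^{(t)}_{ij}=\rho f(\xi_i,\xi_j,t)\quad(i\ne j),\qquad P^{(t)}_{ii}=0 .$$
Given $\xi$, the variables $A^{(t_k)}_{ij}\sim\mathrm{Bernoulli}(P^{(t_k)}_{ij})$, for $i<j$ and $k\le m$, are independent. Each $A^{(t_k)}$ is symmetric with zero diagonal.

### 2.2 Estimation by temporal and spectral smoothing

The inputs are $\rho$, a polynomial degree $\ell$ and a confidence parameter $\lambda\ge\log nm$. With the design constant $a_0$ of Assumption 3 below, put
$$h_0=8(\ell+1)a_0/m,\qquad H=\{h_0,2h_0,4h_0,\dots\}\cap(0,1].$$
We keep the order of smoothing proposed by LLR.

**Step 1: One-sided temporal smoothing.** Fix $t$ and $h\in H$. The left and right windows are $[t-h,t]$ and $[t,t+h]$, each translated by the least amount needed to lie in $[0,1]$. Take either the even-numbered or the odd-numbered snapshots in a window. For each pair of nodes, fit a polynomial of degree $\ell$ by least squares and evaluate it at $t$. The result has the form
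$$Y(w)=\sum_k w_kA^{(t_k)}$$
with deterministic weights $w$. We call $q=mh$ its effective sample size.

**Step 2: Node-domain spectral smoothing.** To *clip* is to truncate entries to $[-\rho\|w\|_1,\rho\|w\|_1]$. Write $Y=Y(w)$. If $\rho q\ge(n/\lambda)^2$, let $Q(w)$ be the clipped $Y$.

Otherwise set $r=\lceil(n\rho q)^{1/3}\rceil$ and divide the nodes into four fixed groups, each of size at least $\lfloor n/4\rfloor$. For every ordered pair $(\mathcal R,\mathcal C)$ of groups, possibly equal, choose two distinct groups $\mathcal G_1,\mathcal G_2$ different from both, and proceed as follows.

1. Let $\Pi$ project onto the $r$ leading right singular vectors of the block $Y_{\mathcal G_1,\mathcal C}$, or onto its row space if its rank is smaller.
2. For each $i'\in\mathcal G_2$, let $y^{i'}$ be the clipped row vector $Y_{i',\mathcal C}\Pi$.
3. For each $i\in\mathcal R$, find $i'\in\mathcal G_2$ minimizing $\sum_{j\in\mathcal C\setminus\{i\}}(Y_{ij}-y^{i'}_j)^2$. Set $Q(w)_{ij}=y^{i'}_j$ for $j\in\mathcal C\setminus\{i\}$, and $Q(w)_{ii}=0$.

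Projecting one block onto singular vectors of an independent block is an idea of McSherry (2001). The choice of $r$ corresponds to the Frobenius analysis of Xu (2018).

**Step 3: Temporal refinement.** At each observation time, Algorithm 1 selects one output of Step 2. For general $t$, interpolate the selected matrices at the $\ell+1$ nearest observation times by a polynomial of degree $\ell$. Truncate the entries to $[0,\rho]$ and call the result $\hat P^{(t)}$. This step plays the role of the third stage in LLR.

### 2.3 Window selection by row-localized tests

A candidate can have small Frobenius error and still be inaccurate on a few rows. We therefore compare two candidates only on the rows where they disagree most. Define the threshold
$$z(w,D)=7\sqrt{\rho\lambda}\,\|w\|_2\|D\|_F+14\lambda\|w\|_\infty\|D\|_{\max}.$$

**Algorithm 1 (selection at time $t_k$).**

1. Compute $Q(w)$ for both sides and all $h\in H$, from the snapshots whose parity differs from that of $k$. Order these candidates by increasing $h$, with left before right in ties.
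2. For each side $s$ and $h\in H$, let $w^{s,h}$ be the Step 1 weights on the snapshots with the same parity as $k$. Let $w^{s,0}$ put weight one on snapshot $k$.
3. For each pair of candidates with $Q$ before $Q'$, let
$$S=\{i:\|(Q-Q')_{i\cdot}\|_2\ge\tfrac12\|Q-Q'\|_{2,\infty}\}.$$
Let $D$ equal $Q-Q'$ on the rows in $S$ and zero elsewhere, and set
$$T_{s,h}=\big\langle Y(w^{s,h})-\tfrac12(Q+Q'),\,D\big\rangle .$$
4. Each side $s$ finds the smallest $h\in\{0\}\cup H$ with $|T_{s,h}|>z(w^{s,h},D)$. It votes for $Q$ if that statistic is positive and for $Q'$ if it is negative. If there is no such $h$, it abstains. Declare that $Q$ beats $Q'$ if both sides vote for $Q$, and that $Q'$ beats $Q$ otherwise.
5. Return a candidate minimizing $\operatorname{rad}(Q)=\max\{\|Q-Q'\|_{2,\infty}:Q'\text{ beats }Q\}$, where $\max\emptyset=0$.

The last line is the selection rule of Birgé (2006). Scanning increasing windows follows Lepski (1990) and, near jumps, Spokoiny (1998).

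**Remark 1.** The voting rule favors long windows for a reason. A candidate built from a long window has little noise, so it inherits the regularity of the graphon in the latent variables. If it is badly biased in one row, it is then biased in many rows, and a very short validation window can expose it. The proof of Theorem 2 makes this precise.

## 3 Theoretical properties of the estimator

Throughout, $n\ge16$ and $0<\beta\le\ell+1$. As in Tsybakov (2009), $\lfloor\beta\rfloor$ is the largest integer strictly below $\beta$. Constants $c,C>0$, including those implicit in $\lesssim$ and $\asymp$, may depend on $\beta,\ell,L_1,L_2,\delta,a_0$. They never depend on $n,m,\rho,\lambda$ or $\Delta$.

**Assumption 1 (Piecewise Hölder in time).** There are points $0=\theta_0<\dots<\theta_N=1$, at least $\Delta$ apart, with the following property. On each *segment* $[\theta_{p-1},\theta_p)$, the last one being closed, every map $t\mapsto f(u,v,t)$ is $\lfloor\beta\rfloor$ times differentiable and
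$$|\partial_t^{\lfloor\beta\rfloor}f(u,v,t)-\partial_t^{\lfloor\beta\rfloor}f(u,v,t')|\le L_1|t-t'|^{\beta-\lfloor\beta\rfloor}.$$

Let $d(t)$ be the distance from $t$ to the change points $\theta_1,\dots,\theta_{N-1}$, with $d(t)=\infty$ if there are none.

**Assumption 2 (Piecewise Lipschitz in the latent variables).** The interval $[0,1]$ is partitioned into $J$ intervals, called *pieces*, each longer than $\delta$. For all $v,t$ and all $u,u'$ in one piece, $|f(u,v,t)-f(u',v,t)|\le L_2|u-u'|$.

With $\Delta=1$, these two assumptions give the class of LLR.

**Assumption 3 (Design).** For some $a_0\ge1$, all gaps $t_{k+1}-t_k$ lie in $[1/(a_0m),a_0/m]$, and $t_1,1-t_m\in[0,a_0/m]$. Moreover, $\Delta\ge4h_0$.

The rates are expressed through three decreasing functions:
$$
W(x)=\min\Big\{\frac1x,\ (nx)^{-2/3}+\frac{\lambda^2}{n^2}\Big\},\qquad V(x)=\frac{\lambda}{nx}+W(x),\qquad U(x)=W\Big(\frac{nx}\lambda\Big),
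$$
with $U(\infty)=0$. We begin with a fixed bandwidth, for which Assumption 3 is not needed.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold with $\Delta=1$, and let $\lambda\ge\log nm$. Fix $t\in[0,1]$ and $h>0$. Let $w$ be deterministic weights that vanish when $|t_k-t|>h$, satisfy $\sum_kw_kp(t_k)=p(t)$ for all polynomials $p$ of degree at most $\ell$, and obey*
$$\|w\|_1\le B,\qquad\|w\|_\infty\le B/q \tag{2}$$
*with $q=mh$. Then, with probability at least $1-e^{-\lambda}$,*
$$\frac1n\|Q(w)-P^{(t)}\|_{2,\infty}^2\le C\rho^2\{h^{2\beta}+V(\rho mh)\},$$
*where $C$ may also depend on $B$.*

The kernel weights of LLR have these properties by their Lemma 1. Take $\lambda\asymp\log nm$ and their first-regime bandwidth, for which $h^\beta\asymp R_1$. Then $\lambda/(n\rho mh)\lesssim R_1^2$ and $(n\rho mh)^{-2/3}\lesssim R_1^{4/3}$. The condition defining that regime gives $\lambda/n\lesssim R_1$. So **under their own assumptions, $R_1$ improves to $R_1^{4/3}$**, even before the bandwidth is optimized.

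For the main result, define
$$\psi=\min_{1/m\le h\le\Delta}\{h^{2\beta}+V(\rho mh)\},\qquad \mathcal T=\{t_1,\dots,t_m\}\cup\{t\in[0,1]:d(t)>h_0\}.$$
Without change points, $\mathcal T=[0,1]$. With them, some unobserved times must be excluded, because a jump cannot be located within the gap between two snapshots.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\lambda\ge\log nm$. With probability at least $1-e^{-\lambda}$, simultaneously for all $t\in\mathcal T$,*
$$\frac1n\|\hat P^{(t)}-P^{(t)}\|_{2,\infty}^2\le C\rho^2\min\Big\{1,\ \psi+U\big(\rho(1+m\,d(t))\big)\Big\}.$$

**Corollary 1.** *If $\Delta=1$, the bound holds for all $t\in[0,1]$ and is of order $\rho^2\min\{1,\psi_0\}$, where*
$$
\psi_0=\min\Big\{(nm\rho)^{-\frac{2\beta}{3\beta+1}}+\frac{\lambda^2}{n^2},\ (m\rho)^{-\frac{2\beta}{2\beta+1}}\Big\}+\Big(\frac{\lambda}{nm\rho}\Big)^{\frac{2\beta}{2\beta+1}}+m^{-2\beta}.
$$

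Take $\lambda\asymp\log nm$. The corollary gives $\psi_0\lesssim R_2(\lambda^{-1}+n^{-1})^{2\beta/(2\beta+1)}$, so the second bound in (1) is improved as well. As $n,m\to\infty$, the relative error vanishes once $nm\rho\gg\log nm$, whereas $R_1\to0$ requires $nm\rho^2\gg\log nm$.

If a symmetric estimate is wanted, replace $\hat P^{(t)}$ by a nearest symmetric matrix in $\|\cdot\|_{2,\infty}$. This convex projection at most doubles the error norm, since $P^{(t)}$ is symmetric.

The last theorem shows that Theorem 2 cannot be improved.

**Theorem 3.** *Suppose Assumption 3 holds. Let $\Delta\in(0,1/4]\cup\{1\}$, $0\le\tau\le\Delta/2$ and $\lambda\ge1$. Put $\Psi=\psi$ if $\Delta=1$, and $\Psi=\psi+U(\rho(1+m\tau))$ otherwise. For every estimator $\check P$, there is a graphon satisfying Assumptions 1 and 2 for which*
$$\Pr\Big(\sup_{t\in\mathcal T:\ d(t)\ge\tau}\frac1n\|\check P^{(t)}-P^{(t)}\|_{2,\infty}^2\ge c\rho^2\min\{1,\Psi\}\Big)\ge c\,e^{-\lambda/2}.$$

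For large $nm$ and $\lambda\ge\log nm$, this probability exceeds $e^{-\lambda}$. Theorems 2 and 3 therefore identify, up to constants, the smallest error that can be guaranteed with confidence $1-e^{-\lambda}$. Taking $\lambda=1$ shows that the terms without $\lambda$ are unavoidable even with constant probability.

## 4 Discussion

We have found the minimax row-wise error of the time-varying graphon model, with and without change points. At these confidence levels, polynomial running time and unknown smoothness cost only constant factors. A nearby change point adds the term $U$. For dense networks with $m$ polynomial in $n$ and $\lambda\asymp\log nm$, this term is at most of order $(\log n/n^2)^{2/3}$, even at the snapshot next to the jump.

Some limitations remain. The estimator uses $\rho$, as do the theoretical bandwidths of LLR. An upper bound of the correct order suffices, because the proofs of Theorems 1 and 2 do not use $\max f=1$. The snapshots must be conditionally independent. The constants are not optimized, and we report no numerical experiments. Finally, our optimality claims concern the row-wise loss, and the Frobenius loss may admit faster rates.

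## A Appendix: Proofs

Write $\|X\|_*=\|X\|_{2,\infty}/(\rho\sqrt n)$. Besides the classical scalar inequalities, the upper bounds use two published results.

**(T)** Talagrand's inequality (Massart, 2000). Let $\zeta_l$ be independent and centered, with $|\zeta_l|\le1$ and variance at most $\rho$. Let $Z=\sup_a|\sum_la_l\zeta_l|$, the supremum being over a bounded set of vectors. For $u>0$, with probability at least $1-e^{-u}$,
$$Z\le2\,\mathbb EZ+C\big(\sqrt{\rho u}\,\sup\|a\|_2+u\sup\|a\|_\infty\big).$$

**(BH)** Bandeira and van Handel (2016). If $X$ is a symmetric $n\times n$ matrix with independent entries $X_{ij}\sim N(0,b_{ij}^2)$ for $i\le j$, then
$$\mathbb E\|X\|\le C\big(\|b\|_{2,\infty}+\|b\|_{\max}\sqrt{\log n}\big).$$

### A.1 Proof of Theorem 1

Call $i'$ an *$\omega$-neighbor* of $i$ if $\xi_i$ and $\xi_{i'}$ lie in one piece and $|\xi_i-\xi_{i'}|\le\omega$. Set $C_0=3200$. The first lemma is a version of the neighbor count of Zhang et al. (2017).

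**Lemma 1.** *The following event $\mathcal E_0$ has probability at least $1-ne^{-10\lambda}$: for all $\omega\in[C_0\lambda/n,\delta/4]$, every node has at least $n\omega/32$ $\omega$-neighbors in each of the four groups.*

*Proof.* We may assume $C_0\lambda\le n$. Divide $[0,1]$ into $N_0=\lceil4n/(C_0\lambda)\rceil\le5n/(C_0\lambda)$ equal cells. The number of nodes from one group in one cell has mean at least $n/(8N_0)\ge80\lambda$. By Chernoff's bound, it is at least $n/(16N_0)$ except with probability $e^{-10\lambda}$. There are $4N_0\le n$ such counts.

One of $[\xi_i-\omega,\xi_i]$ and $[\xi_i,\xi_i+\omega]$ lies in the piece containing $\xi_i$. That interval contains at least $\omega N_0-2\ge\omega N_0/2$ cells. ∎

Now condition on $\xi$. For weights satisfying (2), write
$$M=\sum_kw_kP^{(t_k)},\qquad E=Y(w)-M,\qquad x=\rho q,\qquad\sigma^2=\rho/q=\rho^2/x.$$
Since $\|w\|_2^2\le B^2/q$, each $E_{ij}$ has variance at most $B^2\sigma^2$.

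**Lemma 2.**

1. *For a fixed matrix $D$, $|\langle E,D\rangle|\le z(w,D)$ except with probability $2e^{-10\lambda}$.*
2. *$\max_i\sum_j\min\{E_{ij}^2,4B^2\rho^2\}\le C\sigma^2(n+\lambda)$ except with probability $ne^{-10\lambda}$.*
3. *$\|E\|\le C(\sigma\sqrt{n+\lambda}+\lambda/q)$ except with probability $e^{-10\lambda}$.*

*Proof.* For part 1, the variable $A^{(t_k)}_{ij}-P^{(t_k)}_{ij}$, $i<j$, has coefficient $w_k(D_{ij}+D_{ji})$. The total variance is at most $2\rho\|w\|_2^2\|D\|_F^2$, and each summand is bounded by $2\|w\|_\infty\|D\|_{\max}$. Apply Bernstein's inequality.

For part 2, Bernstein's inequality gives $\Pr(|E_{ij}|>y)\le2\exp\{-y^2/(4B^2\sigma^2)\}$ for $0\le y\le2B\rho$. Hence
$$\mathbb E\exp\big[\min\{E_{ij}^2,4B^2\rho^2\}/(8B^2\sigma^2)\big]\le3.$$
The entries of a row are independent, so Markov's inequality and a union bound over rows give the claim.

For part 3, Gaussian symmetrization followed by (BH), applied conditionally on $E$, yields
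$$\mathbb E\|E\|\le C\big(\mathbb E\|E\|_{2,\infty}+\sqrt{\log n}\ \mathbb E\|E\|_{\max}\big).$$
Apply (T) to the norm of each row, with coefficients $v_jw_k$ for unit vectors $v$. Since $\mathbb E\|E_{i\cdot}\|_2\le B\sigma\sqrt n$, a union bound and integration give $\mathbb E\|E\|_{2,\infty}\le C(\sigma\sqrt n+q^{-1}\log n)$.

Next, $qE_{ij}/B$ is a sum of independent centered terms bounded by one, with total variance at most $x$. Bennett's bound on the moment generating function gives, for every $\vartheta>0$,
$$\frac qB\,\mathbb E\|E\|_{\max}\le\frac{2\log n+x(e^\vartheta-1-\vartheta)}{\vartheta}.$$
If $x\le n^{-1/2}$, the choice $\vartheta=\frac12\log n$ bounds this by $5$. Otherwise, $\vartheta=(x\sqrt n)^{-1/2}<1$ bounds it by $3\sqrt x\,n^{1/4}\log n$. As $\sqrt x/q=\sigma$, both cases give $\mathbb E\|E\|\le C(\sigma\sqrt n+\lambda/q)$.

Finally, apply (T) to $\|E\|=\sup_{\|v\|_2=1}|v^\top Ev|$. The coefficient vectors $(2v_iv_jw_k)_{i<j,\,k}$ have Euclidean norm at most $B\sqrt{2/q}$ and entries at most $B/q$ in absolute value. ∎

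The next lemma uses no temporal smoothness, so it also applies to windows that cross change points.

**Lemma 3.** *Under Assumption 2 and (2), for $\xi\in\mathcal E_0$, we have $\|Q(w)-M\|_*^2\le CV(x)$ except with conditional probability $10n^2e^{-10\lambda}$.*

*Proof.* Put $F=\rho\sum_kw_kf(\cdot,\cdot,t_k)$, so that $M_{ij}=F(\xi_i,\xi_j)$ for $i\ne j$. The function $F$ takes values in the clipping interval and is $BL_2\rho$-Lipschitz on each piece.

If $x\ge(n/\lambda)^2$, then $V(x)=(n+\lambda)/(nx)$, and Lemma 2(2) proves the claim. Otherwise, both $(nx)^{-2/3}$ and $\lambda^2/n^2$ are at most $1/x$. Therefore $\omega=C_0\sqrt{V(x)}$ satisfies
$$\omega\ge C_0\lambda/n,\qquad\omega^3\ge1/(nx),\qquad\omega^2\ge\lambda/(nx). \tag{3}$$
If $\omega>\delta/4$, the claim follows from clipping. So assume $\omega\le\delta/4$. Then $\lambda\le n$ and $4J\le(nx)^{1/3}\le r\le2(nx)^{1/3}$.

Fix $\mathcal R,\mathcal C,\mathcal G_1,\mathcal G_2$. Write $M_1=M_{\mathcal G_1,\mathcal C}$ and $\mu_i=(F(\xi_i,\xi_j))_{j\in\mathcal C}$.

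*The projection nearly preserves every row.* Let $p$ be the integer part of $r/4$. Cut $[0,1]$ at the multiples of $1/p$ and at the boundaries of the pieces. Replace all rows of $M_1$ whose latent positions share a cell by one of those rows. The resulting matrix has rank at most $p+J$, and its squared Frobenius distance from $M_1$ is at most $Cn^2\rho^2/p^2$. Since $2p+J\le r$ and $p\ge r/8$, the singular values of $M_1$ satisfy
$$\mathrm{sv}_{r+1}(M_1)^2\le\frac1p\sum_{l>p+J}\mathrm{sv}_l(M_1)^2\le\frac{Cn^2\rho^2}{r^3}\le Cn^2\rho^2\omega^3 .$$
Lemma 2(3) and (3) give
$$\|E\|^2\le Cn^2\rho^2\Big\{\frac1{nx}+\frac{\lambda^2}{(nx)^2}\Big\}\le Cn^2\rho^2\omega^3.$$
By the definition of $\Pi$ and Weyl's inequality,
$$\|M_1(I-\Pi)\|\le\mathrm{sv}_{r+1}(M_1)+2\|E\|\le Cn\rho\,\omega^{3/2}.$$
For any node $i$, let $\bar\mu$ be the average of $\mu_{i'}$ over its $\omega$-neighbors in $\mathcal G_1$. Then $\|\bar\mu-\mu_i\|_2\le C\rho\sqrt n\,\omega$. Also $\bar\mu=v^\top M_1$ for a vector $v$ with $\|v\|_2^2\le32/(n\omega)$. It follows that
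$$\|\mu_i(I-\Pi)\|_2\le C\rho\sqrt n\,\omega\qquad\text{for all }i. \tag{4}$$

*Some denoised row is close to $\mu_i$.* Fix $i\in\mathcal R$. The rows $E_{i',\mathcal C}$, $i'\in\mathcal G_2$, are independent of one another and of $\Pi$. Given $\Pi$, Markov's inequality shows that each satisfies
$$\|E_{i',\mathcal C}\Pi\|_2^2\le2B^2\sigma^2r\le Cn\rho^2\omega^2$$
with probability at least $1/2$. Node $i$ has at least $100\lambda$ $\omega$-neighbors in $\mathcal G_2$. Except with probability $e^{-10\lambda}$, one of them, say $i^*$, satisfies this bound. Clipping does not increase the distance to $\mu_i$, so (4) gives
$$\|y^{i^*}-\mu_i\|_2\le\|E_{i^*,\mathcal C}\Pi\|_2+\|\mu_{i^*}-\mu_i\|_2+\|\mu_i(I-\Pi)\|_2\le C\rho\sqrt n\,\omega .$$

*Least squares finds a row that is nearly as close.* Restrict vectors to $\mathcal C\setminus\{i\}$ and put $v^{i'}=y^{i'}-\mu_i$. The restricted row $E_{i\cdot}$ is independent of all the $v^{i'}$, because its node pairs have no endpoint in $\mathcal G_1\cup\mathcal G_2$. Also $\|v^{i'}\|_\infty\le2B\rho$. Lemma 2(1) therefore gives, for all $i'\in\mathcal G_2$,
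$$|\langle E_{i\cdot},v^{i'}\rangle|\le C\big(\sigma\sqrt\lambda\,\|v^{i'}\|_2+\sigma^2\lambda\big)\le\tfrac14\|v^{i'}\|_2^2+C\sigma^2\lambda .$$
The selected index $\hat\imath$ minimizes $\|v^{i'}\|_2^2-2\langle E_{i\cdot},v^{i'}\rangle$. Hence, by (3),
$$\|v^{\hat\imath}\|_2^2\le3\|v^{i^*}\|_2^2+C\sigma^2\lambda\le Cn\rho^2\omega^2 .$$
Summing over the four column groups proves the bound. The total failure probability is at most $(1+4n+8n^2)e^{-10\lambda}$. ∎

*Proof of Theorem 1.* Subtract from $f(\xi_i,\xi_j,\cdot)$ its Taylor polynomial of degree $\lfloor\beta\rfloor\le\ell$ at $t$, which the weights reproduce. This gives
$$\|M-P^{(t)}\|_{\max}\le C\rho h^\beta. \tag{5}$$
Combine (5) with Lemmas 1 and 3. The failure probability is at most $11n^2e^{-10\lambda}\le e^{-\lambda}$. ∎

### A.2 Proof of Theorem 2 and Corollary 1

**Lemma 4.** *The weights of Step 1 are well defined and satisfy (2) with $B=B(\ell,a_0)$. If the window lies in one segment, then (5) holds.*

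*Proof.* Divide the window into $2\ell+2$ equal intervals. Each has length at least $4a_0/m$, so it contains at least $cmh$ observation times of either parity.

Let $p$ be a polynomial of degree at most $\ell$, with supremum norm $\|p\|_\infty$ on the window. Choose a minimizer of $|p|$ in every second interval. Lagrange interpolation at these $\ell+1$ separated points shows that $|p|\ge c\|p\|_\infty$ throughout at least one interval. Summing over the snapshots used, we get $\sum_kp(t_k)^2\ge cmh\|p\|_\infty^2$. In particular, the least squares fit is unique.

Its weights are $w_k=p_0(t_k)$, where $p_0$ is the polynomial of degree at most $\ell$ with $\sum_kp_0(t_k)p(t_k)=p(t)$ for all such $p$. Taking $p=p_0$ gives $\|p_0\|_\infty\le C/(mh)$. The window contains at most $Cmh$ snapshots, so (2) follows. The proof of (5) is unchanged. ∎

*Proof of Theorem 2.* Work on the event that $\mathcal E_0$ holds, that Lemma 3 holds for every candidate, and that Lemma 2(1) holds for every statistic $T_{s,h}$. Lemma 2(1) applies because, given $\xi$, the matrix $D$ is independent of the validation snapshots. There are at most $m^2$ candidates and $m^4$ statistics in all. The failure probability is thus at most
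$$(n+10n^2m^2+2m^4)e^{-10\lambda}\le e^{-\lambda}.$$
We will use repeatedly that $V(ax)\le V(x)/a$ and $U(ax)\le U(x)/a$ for $0<a\le1$.

*A good candidate.* Fix $t=t_k$ and put $x_t=\rho(1+md(t))$. Let $h^\circ$ attain the minimum defining $\psi$. Let $h^*$ be the largest element of $H$ not exceeding $\max\{h_0,h^\circ/4\}$. Then $h^*\le\Delta/4$ and $h^*\asymp h^\circ$, so
$$(h^*)^{2\beta}+V(\rho mh^*)\le C\psi. \tag{6}$$
Call a window *clean* if it lies in the segment containing $t$. The window with $h=0$ is always clean. Since the segment has length at least $\Delta$, there is a side $s^*$ on which all windows with $h\le h^*$ are clean. Its candidate $Q^*$ with bandwidth $h^*$ satisfies $\|Q^*-P^{(t)}\|_*\le C\sqrt\psi$.

We claim that, for a sufficiently large constant $K$, $Q^*$ beats every candidate $Q'$ with
$$\epsilon:=\|Q^*-Q'\|_*\ge K\sqrt{\psi+U(x_t)}. \tag{7}$$
Exchanging the two candidates changes the signs of $D$ and $T_{s,h}$ but leaves the votes unchanged. We may therefore take $D$ to be $Q^*-Q'$ restricted to the rows in $S$.

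*A sufficient condition for a correct vote.* Consider a clean validation window $(s,h)$ with $h\le h^*$. Let $\bar Y$ be the conditional mean of $Y(w^{s,h})$, and write $z=z(w^{s,h},D)$. By (5) and (6), $\|\bar Y-Q^*\|_*\le C\sqrt\psi\le\epsilon/8$. Hence $\|(\bar Y-Q^*)_{i\cdot}\|_2\le\frac14\|D_{i\cdot}\|_2$ for each $i\in S$, and
$$T_{s,h}\ge\tfrac12\|D\|_F^2+\langle\bar Y-Q^*,D\rangle-z\ge\tfrac14\|D\|_F^2-z .$$
Such a window never produces a vote for $Q'$. Moreover, $T_{s,h}>z$ as soon as $z<\|D\|_F^2/8$. Now
$$z\le C\Big\{\sqrt{\frac{\rho\lambda}{1+mh}}\,\|D\|_F+\frac{\rho\lambda}{1+mh}\Big\},\qquad\|D\|_F^2\ge\tfrac14|S|\,n\rho^2\epsilon^2.$$
Consequently, side $s$ votes for $Q^*$ if there is $h'\in\{0\}\cup H$, $h'\le h^*$, such that all its windows with $h\le h'$ are clean and
$$|S|\,\epsilon^2\ge\frac{C_1\lambda}{n\rho(1+mh')}. \tag{8}$$
The constant $C_1$ does not depend on $K$.

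*The side $s^*$.* By (6), $\lambda/(n\rho mh^*)\le C\psi$. Since $|S|\ge1$, condition (7) implies (8) with $h'=h^*$ when $K$ is large. So $s^*$ votes for $Q^*$. If $Q'$ comes before $Q^*$ in the ordering, this already shows that $Q^*$ wins.

*The other side.* Suppose that $Q'$ comes after $Q^*$. Let $h'$ be the largest element of
$$\{0\}\cup\{h\in H:h\le h^*,\ h<d(t)\}.$$
All windows with $h\le h'$ are clean on both sides. If $h'=h^*$, we have already verified (8). Otherwise $d(t)\le\max\{h_0,2h'\}$, and so $\rho(1+mh')\ge cx_t$. It then suffices to show that
$$|S|\,\epsilon^2\ge C_2\lambda/(nx_t) \tag{9}$$
for a certain constant $C_2$ independent of $K$. If $U(x_t)=\lambda/(nx_t)$, this follows from (7). In the remaining case, (7) gives
$$\epsilon\ge K\lambda/n,\qquad\epsilon^3\ge K^3\lambda/(n^2x_t). \tag{10}$$

Let $M^*$ and $M'$ be the matrices $M$ associated with the two candidates, and set $X=M^*-M'$. Both bandwidths are at least $h^*$. Lemma 3 and (6) therefore give
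$$\|Q^*-Q'-X\|_*\le C\sqrt\psi\le\epsilon/8.$$
Let $i$ index a row of $Q^*-Q'$ of largest norm, and let $i'$ be an $\omega$-neighbor of $i$. The matrix $X$ is symmetric with zero diagonal. After exchanging coordinates $i$ and $i'$ in row $i'$, the two rows therefore agree in those coordinates. By Assumption 2 they differ by at most $C\rho\omega$ in every other coordinate. Thus
$$\|X_{i'\cdot}\|_2\ge\|X_{i\cdot}\|_2-C_3\rho\sqrt n\,\omega.$$
Take $\omega=c_1\epsilon$ with $c_1=\min\{1/(4C_3),\delta/(8B)\}$. Then
$$\frac{\|(Q^*-Q')_{i'\cdot}\|_2}{\rho\sqrt n}\ge\epsilon-\frac\epsilon8-\frac\epsilon4-\frac\epsilon8=\frac\epsilon2,$$
so $i'\in S$. Clipping gives $\epsilon\le2B$, and hence $\omega\le\delta/4$. By (10), $\omega\ge C_0\lambda/n$ when $K$ is large. Lemma 1 now gives $|S|\ge c_1n\epsilon/32$, and the second inequality in (10) yields (9). Both sides vote for $Q^*$, which proves the claim.

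*The selected candidate.* The claim gives $\operatorname{rad}(Q^*)\le K\rho\sqrt{n\{\psi+U(x_t)\}}$. If the selected candidate $\hat Q$ is not $Q^*$, one of the two beats the other. Hence
$$\|\hat Q-Q^*\|_{2,\infty}\le\max\{\operatorname{rad}(\hat Q),\operatorname{rad}(Q^*)\}=\operatorname{rad}(Q^*).$$
So $\|\hat Q-P^{(t)}\|_*^2\le C\{\psi+U(x_t)\}$ at every observation time.

*Other times.* Let $d(t)>h_0$. The $\ell+1$ nearest observation times are within $h_0/8$ of $t$. They lie in the segment containing $t$ and satisfy $d(t_k)\ge d(t)/2$. Their Lagrange weights are bounded by Assumption 3. Taylor's formula bounds the entrywise interpolation error of $P^{(t)}$ by $C\rho m^{-\beta}\le C\rho\sqrt\psi$. The triangle inequality therefore extends the bound to $t$.

Truncation to $[0,\rho]$ cannot increase the error, and it supplies the minimum with one. ∎

*Proof of Corollary 1.* Let $\bar h>0$ be the unique solution of $h^{2\beta}=V(\rho mh)$. For every $h>0$, we have $h^{2\beta}+V(\rho mh)\ge\bar h^{2\beta}$. Evaluating at $h=\max\{\bar h,1/m\}$ when $\bar h\le1$ then shows that
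$$\min\{1,\psi\}\asymp\min\{1,\ m^{-2\beta}+\bar h^{2\beta}\}.$$
Up to constants, the sums in $V$ may be replaced by maxima. The crossing point of $h^{2\beta}$ with a maximum or minimum of nonincreasing functions is the maximum or minimum of the separate crossing points. With $x=\rho mh$, equating $h^{2\beta}$ in turn to $(nx)^{-2/3}$, $\lambda^2/n^2$, $1/x$ and $\lambda/(nx)$ gives the first four expressions in $\psi_0$. ∎

### A.3 Proof of Theorem 3

We use the following two-point bound (Tsybakov, 2009, Chapter 2). Suppose two laws have Kullback–Leibler divergence at most $\mathcal K$ and their targets are at least $2\eta$ apart. Then any estimator has error at least $\eta$ with probability at least $e^{-\mathcal K}/4$, on average over the two laws.

Let $\kappa=\min\{L_1,1\}/2$, and let $c_0>0$ be a sufficiently small constant. All our graphons have the form
$$f(u,v,t)=1-\kappa(1-t)+\epsilon\,\phi(t)\,\Gamma(u,v).$$
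Here $\epsilon^2\le c_0$, the function $\Gamma$ is symmetric with values in $[0,2]$, and $\phi$ has values in $[0,1]$ and vanishes on $(3/4,1]$. Thus $\max f=1$, and $f\in[1/2,1-\kappa/8]$ for $t\le3/4$. The divergence between Bernoulli laws with means $p,p'$ is at most $(p-p')^2/\{p'(1-p')\}$. In each comparison below, every affected observation therefore contributes at most $C\rho\epsilon^2$.

Fix a smooth function $\varphi$ supported in $[-1/2,1/2]$, with $0\le\varphi\le\varphi(0)=1$. If $\phi(t)=\varphi((t-t_0)/h)$ and $\epsilon^2\le Cc_0h^{2\beta}$, Assumption 1 holds without change points. If $\phi=\mathbf 1_{[0,\theta)}$ with $\Delta\le\theta\le1-\Delta$, it holds with one change point.

Define
$$b=\max\{4\epsilon/L_2,\ 1/n\}\le1/4,\qquad a(u)=(1-u/b)_+,\qquad g(u)=(2u-1)_+.$$
Every $\Gamma$ used below is $(b^{-1}+2)$-Lipschitz in each argument, so Assumption 2 holds for small $c_0$.

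**Lemma 5.** *Suppose $\epsilon^2\le4c_0W(y)$ for some $y>0$. There is $\nu\ge1$ with $\nu y\epsilon^2\le Cc_0$ such that the following event $\mathcal A$ has probability at least $ce^{-\lambda/4}$: some node lies in $[0,b/2]$, at most $\nu$ nodes lie in $[0,b]$, and at least $n/4$ nodes lie in $[1/2,1]$. The constant $C$ does not depend on $c_0$.*

*Proof.* We have $y\epsilon^2\le4c_0$. Also, either $\epsilon^2\le8c_0(ny)^{-2/3}$ or $\epsilon^2\le8c_0\lambda^2/n^2$.

In the first case take $\nu=10nb$, so that $\nu y\epsilon^2\le C(ny\epsilon^3+y\epsilon^2)\le Cc_0$. The three requirements fail with probabilities at most $e^{-1/2}$, $1/10$ and $e^{-n/8}$. Their sum is below $0.85$.

In the second case take $\nu=1$. The first two requirements hold with probability $n(b/2)(1-b)^{n-1}\ge e^{-2nb}/2$, and $nb\le1+C\sqrt{c_0}\,\lambda$. Given these two, the third holds with probability at least $1/2$. ∎

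*Proof of Theorem 3.* It suffices to prove the bound separately for $\psi$ and for $U$. We start with $\psi$. Put $\epsilon^2=c_0\min\{1,\psi\}$, and let $\bar h$ be the crossing point defined in the proof of Corollary 1.

*Case 1: unobserved times.* If $\bar h\le1/m$, then $\psi\le2m^{-2\beta}$. Take $t_0=(t_1+t_2)/2$ and $\phi(t)=\varphi(a_0m(t-t_0))$, which vanishes at all observation times. The choices $\Gamma=0$ and $\Gamma=1$ give the same law for the data. Their targets at $t_0$ differ by $\rho\epsilon$ in every off-diagonal entry, and the two-point bound applies.

If $\bar h>1/m$, put $h=\min\{\bar h,\Delta\}$ and $x=\rho mh$, so that $\psi\le2V(x)$. When $h=\bar h$ or $\Delta=1$, we have $\epsilon^2\le2c_0h^{2\beta}$, and we take $\phi(t)=\varphi(t/h)$. Otherwise we take $\phi=\mathbf 1_{[0,\Delta)}$.

With either choice, $\phi(0)=1$, the time $0$ belongs to $\mathcal T$, and $d(0)\ge\tau$. At most $Cmh$ snapshots are affected, so each affected node pair contributes at most $Cx\epsilon^2$ to the divergence. Since $\psi\le2V(x)$, one of the next two cases holds.

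*Case 2: $\psi\le4\lambda/(nx)$.* Take $\Gamma(u,v)=u+v$. Condition on $\xi_2,\dots,\xi_n$ and on $\xi_1$ modulo $1/2$. Two equally likely values of $\xi_1$ remain. Their laws have divergence at most $Cnx\epsilon^2\le\lambda/4$. The corresponding first rows of $P^{(0)}$ differ by $\rho\epsilon/2$ in $n-1$ entries. The two-point bound proves the result.

*Case 3: $\psi\le4W(x)$.* Take $\Gamma(u,v)=a(u)g(v)+g(u)a(v)$ and apply Lemma 5 with $y=x$. Condition on the set $G=\{j:\xi_j\ge1/2\}$ and on the positions outside $G$. These determine whether $\mathcal A$ holds. On $\mathcal A$, fix $i_0$ with $\xi_{i_0}\le b/2$.

For $j\in G$, condition further on all other positions and on $\xi_j$ modulo $1/4$. The two remaining values of $\xi_j$ are equally likely, and their values of $P^{(0)}_{i_0j}$ differ by at least $\rho\epsilon/4$. They affect only the pairs joining $j$ to nodes in $[0,b]$, so the divergence is at most $C\nu x\epsilon^2\le1$.

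Averaging over this further conditioning, the error in entry $(i_0,j)$ is at least $\rho\epsilon/8$ with probability at least $p_0=1/(4e)$. The fraction of $j\in G$ with such an error lies in $[0,1]$ and has mean at least $p_0$. It is therefore at least $p_0/2$ with probability at least $p_0/2$. Since $|G|\ge n/4$, the loss is at least $c\rho^2\epsilon^2$ with unconditional probability at least $p_0\Pr(\mathcal A)/2$. This completes the bound for $\psi$.

*The change-point term.* Let $\Delta\le1/4$. Put $x=\rho(1+m\tau)$ and $\epsilon^2=c_0\min\{1,U(x)\}$, and apply Lemma 5 with $y=nx/\lambda$. Let $t_0$ be an observation time nearest to $1/2$, and set
$$\theta_\pm=t_0\pm(\tau+1/m)\in[1/4,3/4],\qquad\phi_\pm=\mathbf 1_{[0,\theta_\pm)},\qquad\Gamma(u,v)=a(u)+a(v).$$
For both resulting graphons, $t_0\in\mathcal T$ and $d(t_0)\ge\tau$.

Given $\xi\in\mathcal A$, the two laws differ on at most $\nu n$ pairs and at most $C(1+m\tau)$ snapshots. Their divergence is at most
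$$C\nu nx\epsilon^2=C\lambda\,\nu y\epsilon^2\le\lambda/4.$$
For a node in $[0,b/2]$, the two rows of $P^{(t_0)}$ differ by at least $\rho\epsilon/2$ in every off-diagonal entry. Apply the two-point bound and integrate over $\xi$. For one of the two graphons, the loss is at least $c\rho^2\epsilon^2$ with probability at least $\Pr(\mathcal A)e^{-\lambda/4}/4\ge ce^{-\lambda/2}$. ∎
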